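# Rounding under Convex Risk Constraints and Its Applications to Surgery Allocation

Claude

*Autonomous unpublished manuscript*

In this paper, we allocate surgery cases with dependent durations to a given set of operating rooms, each with its own risk constraint. Our main result extends the rounding theorem of Lenstra, Shmoys and Tardos from linear loads to convex Lipschitz loads. For every $\epsilon\in(0,1]$, a fractional allocation can be rounded, at no extra cost, so that the load of every room is at most its expectation under $\epsilon$-perturbed independent rounding, plus $O(\epsilon^{-2})$ times the largest effect of one case. The bound does not depend on the number of rooms or cases, and an additive term of order $1/\epsilon$ is unavoidable. Given evaluation oracles, the rounding takes randomized polynomial time. It applies to every Coherent Risk Enveloping Measure (CREM) when durations are nonnegative.

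We then consider piecewise linear utilities and finitely many scenarios. If an allocation meets the constraints with its loads multiplied by a Poisson variable of mean one, we meet the original constraints efficiently, up to a factor that tends to one as cases become small. Improving this multiplier is Unique-Games-hard. For the two-piece utility and cases of any size, a feasible instance can be solved efficiently after relaxing the time limits and the risk level by $(1+o(1))\ln\Gamma/\ln\ln\Gamma$, where $\Gamma$ bounds their ratio. Improving the leading constant is again Unique-Games-hard.

*Key words:* risk enveloping measure; generalized assignment; convex order; approximation algorithm; surgery allocation

---

## 1. Introduction

When an operation must finish by a target time, both the chance and the size of an overrun matter. Target oriented criteria express the two concerns in one index (Aumann and Serrano 2008, Brown and Sim 2009). Chow et al. (2022) show that one such class, the Coherent Risk Enveloping Measures (CREMs), bounds a family of coherent risk measures at all levels of risk aversion. They use it to allocate surgery cases, with one CREM constraint per operating room. Like the chance-constrained model of Zhang et al. (2018), their allocation model is solved by integer programming. This leaves open what can be guaranteed in polynomial time.

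For deterministic durations the answer is classical. A fractional allocation can be rounded, without raising its cost, so that every room exceeds its fractional load by at most one case (Lenstra et al. 1990, Shmoys and Tardos 1993). For independent durations, the usual approach gives each case an effective size and returns to the linear theorem (Gupta et al. 2021, Ibrahimpur and Swamy 2020).

Table 1 shows why dependence needs another approach. With a limit of four hours, the pairs $\{1,3\}$ and $\{2,4\}$ never run over. The pairs $\{1,2\}$ and $\{3,4\}$ run two hours over with probability one half. No effective sizes can accept the first two pairs and reject the last two, since both partitions have the same total size.

| Scenario | Case 1 | Case 2 | Case 3 | Case 4 |
|---|---|---|---|---|
| A | 3 | 3 | 1 | 1 |
| B | 1 | 1 | 3 | 3 |

**Table 1  Durations of four cases in two equally likely scenarios**

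The risk of a room is still convex in its allocation vector. A natural benchmark is therefore its expected risk when the cases are routed independently according to a fractional allocation. One sample need not attain this benchmark in all rooms. If $I$ unit cases are routed uniformly to $I$ rooms, every expected load is one, while the largest load is typically of order $\ln I/\ln\ln I$. We show that all rooms can nearly attain their benchmarks at once, for arbitrary convex Lipschitz loads.

Several lines of work remove the dependence on $I$ for particular constraints. Bansal (2019) combines iterated rounding with concentration for linear functions. Harris and Srinivasan (2019) treat column-sparse linear constraints, and nonlinear ones for which a suitable fractional hitting set is supplied. In discrepancy theory, Guo et al. (2026) prove the Komlós conjecture through a criterion for signing vectors into symmetric convex sets. Ercan (2026) joins such hard bounds to a convex-order comparison, which controls convex objectives in expectation. Our theorem controls a different convex function in every room, for a single outcome and from any fractional starting point. Its leading constant is arbitrarily close to one.

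Our proof borrows three devices. We drop constraints with few free variables, as in Beck and Fiala (1981), and round one binary digit at a time, as in Lovász et al. (1986). We also move along directions in which a potential has nonpositive curvature, as in Bansal et al. (2022) and Pesenti and Vladu (2023). The new ingredient is a curve of probability laws that supplies many such directions for every convex function.

The leading constant matters because it yields sharp thresholds. Makarychev and Sviridenko (2018) show that independent rounding loses at most a Poisson multiplier for a *sum* of convex costs. Paccagnan and Gairing (2024) prove matching hardness for the total cost in congestion games. We obtain the Poisson multiplier when every room has its own constraint, and prove that it is optimal under the Unique Games Conjecture even for identical rooms.

In summary, Section 2 turns a CREM constraint into a convex load, and Section 3 gives the rounding theorem. Section 4 establishes the Poisson threshold. Section 5 determines the approximability of the allocation model of Chow et al. (2022) with scenario data. Throughout, the set of open rooms is given.

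*Notations:* Random quantities carry a tilde, $[n]=\{1,\dots,n\}$, and $\boldsymbol e_j$ is a unit vector. There are $I$ rooms and $J$ cases. A *fractional allocation* is a matrix $\boldsymbol x\in[0,1]^{I\times J}$ with column sums one, rows $\boldsymbol x_i$, and cost $\boldsymbol c\cdot\boldsymbol x=\sum_{ij}c_{ij}x_{ij}$. An *allocation* is a binary fractional allocation. It is *supported on* $\boldsymbol x$ if it vanishes wherever $\boldsymbol x$ does. Given $\boldsymbol x$, the vectors $\tilde{\boldsymbol\xi}_i,\tilde{\boldsymbol\xi}'_i$ are independent, with independent Bernoulli$(x_{ij})$ entries. The variable $\tilde N$ is Poisson with mean one and independent of everything else. We write $\le_{cx}$ for the convex order. Input data are rational, and randomized algorithms succeed with probability at least $2/3$. Proofs are collected in Appendix A.

## 2. Load Factor of a Risk Enveloping Measure

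A CREM $\rho$ maps risk positions to $[0,\infty]$. It is nonincreasing, positively homogeneous, convex and right continuous. It equals zero on nonnegative positions and infinity on uniformly negative ones. Room $i$ has a time limit $T_i>0$, a CREM $\rho_i$, and a vector $\tilde{\boldsymbol t}_i$ of nonnegative, arbitrarily dependent durations. For a risk level $k>0$ and a budget $C^*$, the problem is to find an allocation $\boldsymbol y$ with

$$\boldsymbol c\cdot\boldsymbol y\le C^*,\qquad \rho_i\big(T_i-\boldsymbol y_i^T\tilde{\boldsymbol t}_i\big)\le k\quad\forall i\in[I]. \tag{1}$$

With deterministic durations, (1) contains the partition problem for every $k$. Raising $k$ alone therefore cannot make it tractable, and we relax $T_i$ and $k$ together.

**Definition 1.** The *load factor* of $\boldsymbol w\in\Re^J$ in room $i$ is

$$\ell_i(\boldsymbol w)=\inf\left\{s>0:\ \rho_i\big(T_i-\boldsymbol w^T\tilde{\boldsymbol t}_i/s\big)\le k\right\}.$$

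By homogeneity, the condition in braces says that the room meets the limit $sT_i$ at risk level $sk$. The function $\ell_i$ is the gauge of a convex set containing the nonpositive orthant. Hence it is sublinear and nondecreasing, and it is Lipschitz in coordinate $j$ with constant $\ell_i(\boldsymbol e_j)$.

*Example 1.* Let $\mu_\theta$, $\theta>0$, be the coherent risk measures that represent $\rho_i$ in Theorem 2 of Chow et al. (2022). Then $\ell_i(\boldsymbol y_i)\le s$ means that

$$\mu_\theta(-\boldsymbol y_i^T\tilde{\boldsymbol t}_i)\le s(T_i+k\theta)\qquad\forall\theta>0 .$$

A bound on the load factor is thus an enveloping bound at all levels.

*Example 2.* Let $u$ be convex and nondecreasing, with $u(w)<u(0)=1$ for $w<0$. For an ambiguity set $\mathcal P$, the utility-based CREM is

$$\rho_u(\tilde x)=\inf\Big\{k>0:\ \sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\,u(-\tilde x/k)\le1\Big\}.$$

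For $u_2(w)=\max\{w+1,0\}$, load factor $s$ implies that the room's total duration exceeds $s(T_i+k\theta)$ with probability at most $1/(1+\theta)$, for all $\theta>0$ and $\mathbb P\in\mathcal P$.

## 3. Rounding in Convex Allocation Problems

Rounding tends to increase a convex function. We therefore work with surrogate functions that have enough directions of concavity.

**Definition 2.** Let $R>1$. A twice differentiable function $U$ is *$R$-balanced* if everywhere

$$\nabla^2U-R\,\mathrm{Diag}(\nabla^2U)\succeq0,$$

where $\mathrm{Diag}$ keeps only the diagonal entries.

The Hessian of such a function is nonpositive on more than a fraction $1/R$ of the dimensions. This leaves space for one linear equation for each room that has many free variables.

**Lemma 1.** *Let $E$ be the edge set of a loopless multigraph on the rooms. For each room $i$, let $U_i$ be a smooth $R$-balanced function on $[-1,1]^E$ that depends only on the edges at $i$ and satisfies $|\partial U_i/\partial s_e|\le L$. For every $\boldsymbol c\in\Re^E$ and $\delta>0$, there is $\boldsymbol\sigma\in\{-1,1\}^E$ with $\boldsymbol c^T\boldsymbol\sigma\le0$ and*

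$$U_i(\boldsymbol\sigma)\le U_i(\boldsymbol 0)+6RL+\delta\qquad\forall i .$$

*If the partial derivatives of orders one to three are bounded by $D$, then $\boldsymbol\sigma$ can be computed in time polynomial in the input size, $D$ and $1/\delta$. It suffices to know $U_i,\nabla U_i,\nabla^2U_i$ to inverse polynomial accuracy.*

We construct balanced surrogates by blurring the Bernoulli law. Fix $\epsilon\in(0,1]$. Let $\lambda_-,\lambda_\circ,\lambda_+$ be the uniform laws on $[-\epsilon,0]$, $[0,1]$ and $[1,1+\epsilon]$, and let $\delta_w$ be the point mass at $w$. For $\alpha,x\in[0,1]$, define

$$m=\lambda_-+\lambda_+-\delta_0-\delta_1,\qquad B_\alpha(x)=(1-x)\delta_0+x\delta_1+\alpha x(1-x)\,m .$$

Then $B_\alpha(x)$ is a probability law with mean $x$. The next lemma spends part of the blur $\alpha$ to move the mean by $\pm h$.

**Lemma 2.** *Let $0<h\le1/2$, $\alpha\ge0$, $\gamma>0$ and $\alpha+10\gamma\le1$. For each $x\in[h,1-h]$ there are probability laws $Q_x(s)$ on $[-\epsilon,1+\epsilon]$, quadratic in $s\in[-1,1]$, with the following properties.*

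1. *$Q_x(0)\le_{cx}B_{\alpha+10\gamma}(x)$ and $B_\alpha(x\pm h)\le_{cx}Q_x(\pm1)$.*
2. *If $f:\Re^n\to\Re$ is convex and $1$-Lipschitz in each coordinate, then*
$$U(\boldsymbol s)=\int f\ d\big(Q_{x_1}(s_1)\otimes\dots\otimes Q_{x_n}(s_n)\big)$$
*is $R$-balanced with $R=1+(\gamma\epsilon)^{-2}$, and $|\partial U/\partial s_j|\le2h$.*

Together, the lemmas remove a binary digit of size $h$ at an error of order $h/(\gamma\epsilon)^2$. If $\gamma$ is proportional to $h^{1/3}$, then both the errors and the blur spent are summable over all digits. This gives our main result.

**Theorem 1.** *Let $\boldsymbol x$ be a fractional allocation, $\boldsymbol c$ a cost matrix, and $\epsilon\in(0,1]$. For each room, let $f_i:\Re^J\to\Re$ be convex, and $L_i$-Lipschitz in every coordinate $j$ with $x_{ij}>0$. Then there is an allocation $\boldsymbol y$ supported on $\boldsymbol x$ such that $\boldsymbol c\cdot\boldsymbol y\le\boldsymbol c\cdot\boldsymbol x$ and*

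$$f_i(\boldsymbol y_i)\le\mathbb E f_i\big(\tilde{\boldsymbol\xi}_i+\epsilon(\tilde{\boldsymbol\xi}_i-\tilde{\boldsymbol\xi}'_i)\big)+\frac{10^5L_i}{\epsilon^2}\qquad\forall i\in[I]. \tag{2}$$

*Given the $L_i$ and evaluation oracles for the $f_i$, a randomized algorithm finds $\boldsymbol y$ in time polynomial in the input size and $1/\epsilon$.*

*Remark:* No monotonicity, symmetry or smoothness is required. For linear $f_i$, the expectation equals $f_i(\boldsymbol x_i)$, and we recover the theorem of Shmoys and Tardos (1993) with a larger constant. We have not optimized the constant.

The perturbation in (2) cannot be removed, and the additive term must grow at least like $1/\epsilon$.

**Proposition 1.** *For every integer $r\ge1$, there is an instance of Theorem 1 with four rooms and $L_i=1$ that has the following property. For $0\le\epsilon\le1/(200r)$, every allocation supported on $\boldsymbol x$ has a room in which $f_i(\boldsymbol y_i)$ exceeds the expectation in (2) by more than $r$.*

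For load factors, the perturbation costs only a factor $1+\epsilon$.

**Theorem 2.** *Let the $\rho_i$ be arbitrary CREMs and let durations be nonnegative. Let $\boldsymbol x$ be a fractional allocation with $\ell_i(\boldsymbol e_j)\le p_i<\infty$ whenever $x_{ij}>0$. For every $\epsilon\in(0,1]$, there is an allocation $\boldsymbol y$ supported on $\boldsymbol x$ with $\boldsymbol c\cdot\boldsymbol y\le\boldsymbol c\cdot\boldsymbol x$ and*

$$\ell_i(\boldsymbol y_i)\le(1+\epsilon)\,\mathbb E\,\ell_i(\tilde{\boldsymbol\xi}_i)+\frac{10^5p_i}{\epsilon^2}\qquad\forall i\in[I].$$

*Given evaluation oracles for the $\ell_i$, it can be found in randomized time polynomial in the input size and $1/\epsilon$.*

The rooms may use different criteria and different ambiguity sets. By Example 1, the guarantee holds in all rooms and at all levels of risk aversion simultaneously.

## 4. Optimization with Piecewise Linear Utility and Scenario Information

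To use Theorem 2, we need a fractional allocation with small expected load factors. From now on, $\rho_i=\rho_u$ for a piecewise linear $u$ as in Example 2. The durations have one known law, given as a finite list of scenarios.

### 4.1. The Poisson guarantee

For $\boldsymbol w\in[0,1]^J$, $\boldsymbol t\in\Re_+^J$ and $\tau\ge0$, define

$$H(\boldsymbol w,\boldsymbol t,\tau)=\max\Big\{\sum_jw_j(t_j-\tau)^+,\ \ \boldsymbol w^T\boldsymbol t-\tau\Big\}.$$

This function is convex in $\boldsymbol w$ and equals $(\boldsymbol w^T\boldsymbol t-\tau)^+$ for binary $\boldsymbol w$. The following lemma is a variant of the decoupling inequality of Makarychev and Sviridenko (2018), adapted to this relaxation.

**Lemma 3.** *Let $\phi$ be convex, nondecreasing and Lipschitz on $\Re_+$, with $\phi(0)=0$. Write $\mathbb E\phi(\tilde Nz)=\int(z-\tau)^+\nu(d\tau)$, where $\nu$ is a nonnegative measure on $\Re_+$. If $\tilde{\boldsymbol\xi}$ has independent Bernoulli$(w_j)$ entries, then*

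$$\mathbb E\phi(\tilde{\boldsymbol\xi}^T\boldsymbol t)\le\int H(\boldsymbol w,\boldsymbol t,\tau)\,\nu(d\tau).$$

**Theorem 3.** *Let $p\in(0,1]$. Suppose that some allocation $\boldsymbol y^*$ of cost at most $C^*$ satisfies*

$$\rho_u\big(T_i-\tilde N\,(\boldsymbol y_i^{*})^T\tilde{\boldsymbol t}_i\big)\le k\qquad\forall i\in[I], \tag{3}$$

*and that $\ell_i(\boldsymbol e_j)\le p$ whenever $y^*_{ij}=1$. Then a randomized algorithm, polynomial in the input size and $1/p$, finds an allocation $\boldsymbol y$ of cost at most $C^*$ with*

$$\ell_i(\boldsymbol y_i)\le1+O(p^{1/3})\qquad\forall i\in[I].$$

*The implied constant is absolute.*

By Jensen's inequality, (3) already implies the condition on single cases with $p=1$.

### 4.2. Optimality of the Poisson multiplier

A *unique game* is a bipartite multigraph with sides $V,W$ and a permutation $\pi_e$ of $[M]$ on each edge. A labeling $A$ satisfies $e=(v,w)$ if $\pi_e(A(w))=A(v)$. The value of the game is the largest fraction of edges that one labeling satisfies.

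A gap problem is *UG-hard* if, for some $\eta>0$ and every fixed $M$, distinguishing value at least $1-\eta$ from value at most $\eta$ reduces to it in polynomial time. The Unique Games Conjecture (Khot 2002) makes such problems NP-hard. A proof of the conjecture is announced in OpenAI (2026); our arguments do not use it.

**Theorem 4.** *For every $\delta>0$ there is an integer $q$ such that the following holds for every $\zeta>0$. Consider instances with $q$ identical rooms, in which each duration lies in $\{0,\dots,q\}$ and is positive with probability at most $\zeta$. Write $\tilde S_i=\boldsymbol y_i^T\tilde{\boldsymbol t}$. It is UG-hard to distinguish between the following two cases.*

1. *Some allocation has $\mathbb E|\tilde S_i-1|\le\delta$ in every room.*
2. *For every allocation and every convex $1$-Lipschitz $\phi$,*
$$\frac1q\sum_i\mathbb E\phi(\tilde S_i)\ge\mathbb E\phi(\tilde N)-\delta .$$

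The reduction uses the long code framework of Khot et al. (2007). It shows that $\tilde N$ is the least multiplier, in increasing convex order, for which Theorem 3 can be expected to hold.

**Corollary 1.** *Let $u=u_2$. Let $\tilde Z\ge0$ be integrable and independent of the durations, with $\mathbb E(\tilde Z-a)^+<\mathbb E(\tilde N-a)^+$ for some $a\ge0$. Then there are $T,k>0$ and $s>1$ such that, for every $p>0$, the following two cases are UG-hard to distinguish:*

1. *Some allocation satisfies (3) with $\tilde Z$ in place of $\tilde N$.*
2. *Every allocation has a room with load factor greater than $s$.*

*This holds for identical rooms with limit $T$, zero costs, and all $\ell_i(\boldsymbol e_j)\le p$.*

## 5. Application on surgery allocation

Chow et al. (2022) use the utility $u_2$ in their allocation model. With scenario data in place of their mean-covariance ambiguity set, Problem (1) becomes

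$$\boldsymbol c\cdot\boldsymbol y\le C^*,\qquad\mathbb E\big(\boldsymbol y_i^T\tilde{\boldsymbol t}_i-T_i+k\big)^+\le k\quad\forall i\in[I]. \tag{4}$$

We now compare directly with a feasible solution of (4), and make no assumption on the sizes of the cases.

**Theorem 5.** *Consider instances of (4) with nonnegative durations given by scenarios, and with $T_i/k\le\Gamma$ in all rooms. The terms $o(1)$ below depend only on $\Gamma$ and vanish as $\Gamma\to\infty$.*

1. *If (4) is feasible, a randomized polynomial-time algorithm finds an allocation of cost at most $C^*$ whose load factors are all at most $(1+o(1))\ln\Gamma/\ln\ln\Gamma$.*
2. *For each sufficiently large fixed $\Gamma$, it is UG-hard to distinguish feasible instances from those in which every allocation has a load factor above $(1-o(1))\ln\Gamma/\ln\ln\Gamma$. This holds for identical rooms and zero costs.*

The attainable factor is thus governed by the ratio of the time limit to the tolerated overtime scale. It does not depend on the numbers of rooms, cases or scenarios.

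## 6. Concluding Remarks

We have shown that convex Lipschitz loads can be rounded in all rooms at once, with nearly the guarantee that independent rounding gives to one room in expectation. For nonnegative durations, this covers every CREM. For scenario data and piecewise linear utilities, it leads to guarantees that are optimal under the Unique Games Conjecture.

The best additive term in (2) lies between orders $1/\epsilon$ and $1/\epsilon^2$, and we have not determined it. Our constants are too large for hospital-sized instances, so the results describe worst-case tractability and are not a substitute for integer programming in practice. Choosing which rooms to open is also outside our guarantees.

## Appendix A: Proof of statements

### Proof of Lemma 1

*Step 1: a spectral bound.* Let $\boldsymbol G$ be a symmetric $n\times n$ matrix with $\boldsymbol G-R\,\mathrm{Diag}(\boldsymbol G)\succeq0$. We claim that it is negative semidefinite on a subspace of dimension greater than $n/R$.

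Its diagonal is nonpositive, and a zero diagonal entry forces a zero row. Rescale the other $n_1$ coordinates so that their diagonal entries are $-1$. The resulting block has trace $-n_1$, and all its eigenvalues are at least $-R$. If it has a positive eigenvalue, it therefore has more than $n_1/R$ negative ones. Adding the $n-n_1$ zero rows proves the claim. If it has no positive eigenvalue, the whole space qualifies.

*Step 2: the walk.* Start at $\boldsymbol s=\boldsymbol 0$. Call an edge *free* if $|s_e|<1$, and a room *active* if it has at least $3R$ free edges. While the set $\mathcal A$ of active rooms is nonempty, let

$$\Psi(\boldsymbol s)=\frac1\Lambda\ln\sum_{i\in\mathcal A}e^{\Lambda(U_i(\boldsymbol s)-U_i(\boldsymbol 0))},\qquad\Lambda=\frac{2\ln(I+1)}{\delta}.$$

Initially $\Psi\le\delta/2$. Let $\omega_i$ be the terms of the sum, normalized to add up to one. Let $\boldsymbol G$ be the restriction of $\sum_{i\in\mathcal A}\omega_i\nabla^2U_i$ to the $n$ free edges. It satisfies the hypothesis of Step 1.

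We have $|\mathcal A|\le2n/(3R)$ and $n\ge3R$, so $|\mathcal A|+1\le n/R$. Hence there is a unit vector $\boldsymbol d$, supported on the free edges, with

$$\boldsymbol c^T\boldsymbol d=0,\qquad\nabla U_i^T\boldsymbol d=0\quad(i\in\mathcal A),\qquad\boldsymbol d^T\boldsymbol G\boldsymbol d\le0 .$$

Choose its sign so that $\boldsymbol s^T\boldsymbol d\ge0$. The first derivative of $\Psi$ along $\boldsymbol d$ is zero, and the second is $\boldsymbol d^T\boldsymbol G\boldsymbol d$. The third directional derivatives of $\Psi$ are bounded on the cube by some $D'\ge1$ that is polynomial in $|E|$, $D$ and $\Lambda$.

Move to $\boldsymbol s+t\boldsymbol d$, where $t$ is the largest step not exceeding $t_0=\delta/(4D'|E|)$ that stays in the cube. This raises $\Psi$ by at most $D't^3$ and raises $\|\boldsymbol s\|^2$ by at least $t^2$. Thus $\sum t^2\le|E|$ over the whole walk, and the total increase of $\Psi$ is at most $\delta/4$. Deleting rooms from $\mathcal A$ only lowers $\Psi$. A step shorter than $t_0$ fixes an edge, so there are at most $|E|/t_0^2+|E|$ steps.

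*Step 3: completion.* At the first moment when room $i$ is not active, $U_i(\boldsymbol s)\le U_i(\boldsymbol 0)+\delta$. Fewer than $3R$ of its variables change afterwards, each by at most two. This adds at most $6RL$. When no room is active, we still have $\boldsymbol c^T\boldsymbol s=0$. Move each remaining free variable to an endpoint that does not raise the cost.

*Step 4: approximate information.* Suppose that values, gradients and Hessians are known within $\eta$. Impose $\boldsymbol c^T\boldsymbol d=0$ exactly, and impose orthogonality to the estimated gradients. These $|\mathcal A|+1$ equations still admit a unit vector on which the true $\boldsymbol G$ is nonpositive. Approximately minimizing the estimated quadratic form on this subspace is an eigenvector computation. It gives a unit $\boldsymbol d$ for which $\boldsymbol d^T\boldsymbol G\boldsymbol d$ and all $|\nabla U_i^T\boldsymbol d|$ are at most $\eta$ times a polynomial.

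Each step therefore adds at most $\eta$ times a polynomial to the increase of $\Psi$. The bound on the number of steps is unchanged. An inverse polynomial $\eta$ makes the additional total at most $\delta/4$, so Step 3 still applies. Q.E.D.

### Proof of Lemma 2

For a compactly supported signed measure $\nu$ with zero mass and zero mean, put $K_\nu(w)=\int(v-w)^+\nu(dv)$. For smooth $\varphi$,

$$\int\varphi\,d\nu=-\int\varphi'K_\nu'=\int\varphi''K_\nu .$$

In particular, two laws with equal means satisfy $P\le_{cx}P'$ if $K_{P'-P}\ge0$.

Write $K=K_m$. It is symmetric about $1/2$, equals $(w+\epsilon)^2/(2\epsilon)$ on $[-\epsilon,0]$, and equals $\epsilon/2$ on $[0,1]$. Define

$$m_0=(3+\epsilon)\lambda_-+\epsilon\lambda_\circ+\epsilon\lambda_+-(3+3\epsilon)\delta_0,$$

and let $m_1$ be its reflection about $1/2$. Both have zero mass and zero mean. With $K_0=K_{m_0}$ and $K_1=K_{m_1}$, direct integration gives

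$$K_0(w)=\begin{cases}(3+\epsilon)K(w),&-\epsilon\le w\le0,\\ \epsilon(1-w)^2/2+\epsilon(1-w)+\epsilon^2/2,&0\le w\le1,\\ \epsilon K(w),&1\le w\le1+\epsilon,\end{cases}$$

and $K_1(w)=K_0(1-w)$. Consequently $0\le K_0,K_1\le4K$. The derivative $(K_1-K_0)'$ equals $3\epsilon$ on $(0,1)$ and $\pm3K'$ on the two outer intervals.

Put $\kappa=\gamma h$, $X=x+hs$ and $\beta(s)=\alpha X(1-X)+\kappa(1-s^2)$. Define

$$Q_x(s)=(1-X)(\delta_0+\kappa m_0)+X(\delta_1+\kappa m_1)+\beta(s)\,m .$$

This measure has mass one and mean $X$, and its continuous part is nonnegative. Since $X\ge h(1+s)$, we have $\kappa(1-s^2)\le2\gamma X$. The atom at $1$ thus has mass at least $X(1-6\kappa-\alpha-2\gamma)\ge0$. The atom at $0$ is symmetric. So $Q_x(s)$ is a probability law.

*Property 1.* Since $x(1-x)\ge h/2$,

$$K_{B_{\alpha+10\gamma}(x)-Q_x(0)}\ge\big(10\gamma x(1-x)-5\kappa\big)K\ge0 .$$

At $s=\pm1$, we have $K_{Q_x(s)-B_\alpha(X)}=\kappa\big((1-X)K_0+XK_1\big)\ge0$.

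*Property 2.* For smooth $\varphi$,

$$\frac d{ds}\int\varphi\,dQ_x(s)=\int\varphi'a,\qquad\frac{d^2}{ds^2}\int\varphi\,dQ_x(s)=-\int\varphi''b,$$

where

$$a=h\mathbf 1_{(0,1)}-\kappa h(K_1-K_0)'-\beta'(s)K',\qquad b=-\beta''(s)K\ge2\kappa K .$$

Let $\varrho$ be the density of the continuous part of $Q_x(s)$.

- On $(0,1)$, we have $|a|\le h$, $\varrho=\kappa\epsilon$ and $b\ge\kappa\epsilon$.
- On the outer intervals, we have $|a|\le h(3\kappa+\alpha+2\gamma)|K'|\le h|K'|$, $(K')^2=2K/\epsilon$ and $\varrho\ge\kappa$.

These estimates give

$$a^2\le\frac{b\varrho}{(\gamma\epsilon)^2}=(R-1)\,b\varrho,\qquad\int|a|\le h(1+\epsilon)\le2h. \tag{5}$$

Suppose first that $f$ is smooth. The second inequality in (5) gives $|\partial U/\partial s_j|\le2h$. Let $\tilde{\boldsymbol w}$ have the product law defining $U$. Set $\tilde v_j=a_j(\tilde w_j)/\varrho_j(\tilde w_j)$ if $\tilde w_j\notin\{0,1\}$, and $\tilde v_j=0$ otherwise. By convexity of $f$, the matrix

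$$M_{jl}=\mathbb E\big[\partial_j\partial_lf(\tilde{\boldsymbol w})\,\tilde v_j\tilde v_l\big]$$

is positive semidefinite. For $j\ne l$, the first-derivative formula in coordinates $j$ and $l$ gives $M_{jl}=\partial_j\partial_lU$. On the diagonal, with $\mathbb E$ taken over the other coordinates, (5) gives

$$M_{jj}=\mathbb E\int\partial_j^2f\,\frac{a_j^2}{\varrho_j}\,dw_j\le(R-1)\,\mathbb E\int\partial_j^2f\,b_j\,dw_j=(1-R)\,\partial_j^2U .$$

Hence $\nabla^2U-R\,\mathrm{Diag}(\nabla^2U)\succeq\boldsymbol M\succeq0$.

For general $f$, mollification preserves convexity and the Lipschitz bounds, and converges uniformly. The corresponding functions $U$ are polynomials of bounded degree, so their derivatives converge too. Q.E.D.

### Proof of Theorem 1

Rooms with $L_i=0$ impose no condition, so we may rescale to $L_i=1$. All matrices below vanish wherever $\boldsymbol x$ does. Put

$$F_i^\alpha(\boldsymbol w)=\int f_i\ d\big(B_\alpha(w_1)\otimes\dots\otimes B_\alpha(w_J)\big),$$

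and let $\bar F_i(\boldsymbol w)$ be the expectation in (2) when the Bernoulli means are $\boldsymbol w$. We repeatedly use the fact that raising one factor of a product law in convex order cannot lower the integral of a convex function.

One coordinate of $\tilde{\boldsymbol\xi}+\epsilon(\tilde{\boldsymbol\xi}-\tilde{\boldsymbol\xi}')$ has the law $B_0(w)+w(1-w)\bar m$, where $\bar m=\delta_{-\epsilon}+\delta_{1+\epsilon}-\delta_0-\delta_1$. On $[-\epsilon,1+\epsilon]$, we have $K_{\bar m}(v)=\min\{v+\epsilon,\epsilon,1+\epsilon-v\}\ge K(v)$. Hence $F_i^\alpha\le\bar F_i$ for $\alpha\le1$. Coupling the Bernoulli variables shows that $\bar F_i$ is $3$-Lipschitz in each relevant coordinate.

*Initial digits.* Choose the least $n_0$ with $2^{n_0}\ge3IJ$. In each column, round every entry down to a multiple of $2^{-n_0}$, except for a cheapest positive entry, which receives the remainder. The result $\boldsymbol x^{n_0}$ costs no more than $\boldsymbol x$. Each entry changes by at most $I2^{-n_0}$, so $\bar F_i(\boldsymbol x_i^{n_0})\le\bar F_i(\boldsymbol x_i)+1$.

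*Removing one digit.* Let $\gamma_n=2^{-n/3}/40$ and $\alpha_n=10\sum_{r=1}^n\gamma_r$. Since $\sum_{r\ge1}2^{-r/3}<4$, we have $\alpha_n<1$. Suppose that $\boldsymbol x^n$ consists of multiples of $h=2^{-n}$, where $n\ge1$.

Each column has an even number of entries that are odd multiples of $h$. Pair them arbitrarily. Each pair is an edge $e$ between two rooms, and its variable $s_e$ adds $hs_e$ to one entry and $-hs_e$ to the other. Different edges at a room belong to different cases. The change in cost is linear in $\boldsymbol s$.

Define $U_i(\boldsymbol s)$ by integrating $f_i$ against a product law. For a paired entry, use $Q_{x^n_{ij}}(\pm s_e)$ with the corresponding sign and with parameters $h,\alpha_{n-1},\gamma_n$. For any other entry, use $B_{\alpha_{n-1}}(x^n_{ij})$. Integrating out the latter coordinates preserves convexity and the Lipschitz bounds. Reversing signs preserves balancedness. By Lemma 2, $U_i$ is therefore $R_n$-balanced with $R_n=1+(\gamma_n\epsilon)^{-2}$, and its first partial derivatives are bounded by $2h$.

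Apply Lemma 1 with $\delta=h$. The signs define a fractional allocation $\boldsymbol x^{n-1}$ of no greater cost, whose entries are multiples of $2h$. Property 1 of Lemma 2, together with $B_{\alpha_{n-1}}\le_{cx}B_{\alpha_n}$, gives

$$F_i^{\alpha_{n-1}}(\boldsymbol x_i^{n-1})\le U_i(\boldsymbol\sigma)\le U_i(\boldsymbol 0)+(12R_n+1)h\le F_i^{\alpha_n}(\boldsymbol x_i^n)+(12R_n+1)h .$$

*Summation.* The matrix $\boldsymbol y=\boldsymbol x^0$ is an allocation, and $F_i^0(\boldsymbol y_i)=f_i(\boldsymbol y_i)$. Thus

$$f_i(\boldsymbol y_i)-\bar F_i(\boldsymbol x_i)\le1+\sum_{n\ge1}\Big(13\cdot2^{-n}+\frac{19200}{\epsilon^2}\,2^{-n/3}\Big)<\frac{10^5}{\epsilon^2}.$$

*Computation.* On the supports of our laws, $|f_i-f_i(\boldsymbol 0)|\le2J$. Each law is an explicit mixture of atoms and uniform laws. By Hoeffding's inequality, polynomially many samples estimate $U_i$ to inverse polynomial accuracy with exponentially small failure probability.

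Since $U_i$ has degree at most two in each variable, its derivatives of order at most three are bounded linear combinations of at most $27$ of its values. These values are obtained by setting the differentiated variables to $-1,0,1$. The derivatives are therefore $O(J)$ and can be estimated in the same way. Lemma 1 and a union bound over the polynomially many estimates complete the proof. Q.E.D.

### Proof of Proposition 1

Take rooms $0,1,2,3$ and three blocks of $n=200r^2$ cases. Each case of block $b$ is split equally between rooms $0$ and $b$. Put $a=n/2-r$. For $b\ge1$, let $f_b$ be the sum of the coordinates in block $b$. Let $f_0$ be the sum, over the blocks, of the $a$ largest coordinates in each block. These functions are convex and $1$-Lipschitz in each coordinate.

The expectation in (2) is $n/2$ for rooms $1,2,3$. If none of them exceeds it by more than $r$, room $0$ receives at least $a$ cases from each block. Then $f_0(\boldsymbol y_0)=3a$.

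Let $\tilde b$ be Binomial$(n,1/2)$. Its fourth central moment is at most three times its squared variance, so Hölder's inequality gives $\mathbb E|\tilde b-n/2|\ge\sqrt{n/12}\ge4r$. By symmetry, $\mathbb E(a-\tilde b)^+\ge2r-r=r$. As $f_0$ is nondecreasing and positively homogeneous, its expectation in (2) is at most

$$3(1+\epsilon)\,\mathbb E\min\{\tilde b,a\}\le3(1+\epsilon)(a-r)\le3(a-r+100\epsilon r^2)\le3a-\tfrac32r .$$

Room $0$ thus exceeds its expectation by more than $r$. Q.E.D.

### Proof of Theorem 2

Set $\tilde t_{ij}=0$ whenever $x_{ij}=0$, which changes neither side of the conclusion. Then $\ell_i$ is finite, convex and $p_i$-Lipschitz in each coordinate. Monotonicity and homogeneity give

$$\ell_i\big((1+\epsilon)\tilde{\boldsymbol\xi}_i-\epsilon\tilde{\boldsymbol\xi}_i'\big)\le(1+\epsilon)\,\ell_i(\tilde{\boldsymbol\xi}_i).$$

Apply Theorem 1. Q.E.D.

### Proof of Lemma 3

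As a function of $\tau$, $H$ is convex and nonincreasing, and it vanishes for large $\tau$. It also satisfies $H(\tau)\ge H(0)-\tau$, so its right derivative lies in $[-1,0]$. Define a bounded variable $\tilde z\ge0$ by $\mathbb P(\tilde z>\tau)=-H'_+(\tau)$. Then $H(\tau)=\mathbb E(\tilde z-\tau)^+$.

Let $\nu_0=\sum_jw_j\delta_{t_j}$, and let $\nu_1$ be the law of $\tilde z$. By the definition of $H$, we have $\int g\,d\nu_0\le\int g\,d\nu_1$ for every hinge $g(z)=(z-\tau)^+$ with $\tau\ge0$. The same then holds for every convex nondecreasing $g$ with $g(0)=0$.

Let $\tilde C_\theta$ be compound Poisson with jump intensity $(1-\theta)\nu_0+\theta\nu_1$. Differentiating the Poisson series gives

$$\frac d{d\theta}\mathbb E\phi(\tilde C_\theta)=\mathbb E\int\big(\phi(\tilde C_\theta+z)-\phi(\tilde C_\theta)\big)(\nu_1-\nu_0)(dz)\ge0 .$$

A Bernoulli variable is smaller in convex order than the Poisson variable with the same mean. Hence $\mathbb E\phi(\tilde{\boldsymbol\xi}^T\boldsymbol t)\le\mathbb E\phi(\tilde C_0)\le\mathbb E\phi(\tilde C_1)$. The variable $\tilde C_1$ is a sum of $\tilde N$ independent copies of $\tilde z$. Jensen's inequality, conditional on $\tilde N$, gives

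$$\mathbb E\phi(\tilde C_1)\le\mathbb E\phi(\tilde N\tilde z)=\int H\,d\nu.$$

Q.E.D.

### Proof of Theorem 3

For $z\ge0$, let

$$\phi_i(z)=\frac{u((z-T_i)/k)-u(-T_i/k)}{1-u(-T_i/k)} .$$

For integrable $\tilde z\ge0$, the function $\lambda\mapsto\mathbb Eu(\lambda(\tilde z-T_i))$ is finite and convex, and equals one at zero. It follows that $\rho_u(T_i-\tilde z)\le k$ if and only if $\mathbb E\phi_i(\tilde z)\le1$. In particular, the condition $\ell_i(\boldsymbol e_j)\le p$ can be checked as $\mathbb E\phi_i(\tilde t_{ij}/p)\le1$. Forbid all pairs $(i,j)$ that fail it.

*The relaxation.* Write $\phi_i(z)=\sum_r\beta_r(z-\tau_r)^+$ with $\beta_r>0$ and $\tau_r\ge0$. The measure $\nu_i$ of Lemma 3 puts mass $\beta_r/(e\,(n-1)!)$ at $\tau_r/n$, for each $r$ and each $n\ge1$. Define

$$G_i(\boldsymbol w)=\mathbb E\int H(\boldsymbol w,\tilde{\boldsymbol t}_i,\tau)\,\nu_i(d\tau).$$

Since $\boldsymbol y^*$ is binary, (3) says that $G_i(\boldsymbol y_i^*)\le1$.

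Truncate $\nu_i$ and round its masses down to rationals, so that the lost mass times $\sum_j\mathbb E\tilde t_{ij}$ is at most $p$. Polynomially many terms and digits suffice. With the modified measures, the budget and the constraints $G_i\le1$ form a linear program of polynomial size, for which $\boldsymbol y^*$ is feasible. Let $\boldsymbol x$ be a solution. Since $H\le\sum_jt_j$, the original functions satisfy $G_i(\boldsymbol x_i)\le1+p$.

*Expected load factors.* Fix $i$. Put $\Phi(\boldsymbol w)=\mathbb E\phi_i(\boldsymbol w^T\tilde{\boldsymbol t}_i)$, $\tilde\ell=\ell_i(\tilde{\boldsymbol\xi}_i)$ and $\bar\ell=\mathbb E\tilde\ell$. Lemma 3, applied in each scenario, gives $\mathbb E\Phi(\tilde{\boldsymbol\xi}_i)\le1+p$. When $\tilde\ell>1$, continuity and convexity give $1=\Phi(\tilde{\boldsymbol\xi}_i/\tilde\ell)\le\Phi(\tilde{\boldsymbol\xi}_i)/\tilde\ell$. Hence

$$\bar\ell\le1+p+\mathbb P(\tilde\ell\le1)\le3 .$$

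Let $\tilde\ell_j$ be the load factor after coordinate $j$ is set to zero, so that $0\le\tilde\ell-\tilde\ell_j\le p$. A subgradient $\boldsymbol g$ of $\ell_i$ at $\tilde{\boldsymbol\xi}_i$ satisfies $\boldsymbol g^T\tilde{\boldsymbol\xi}_i=\tilde\ell$ and $\tilde\ell-\tilde\ell_j\le g_j\tilde\xi_{ij}$. The Efron–Stein inequality (Boucheron et al. 2013, Theorem 3.1) therefore gives

$$\mathrm{Var}(\tilde\ell)\le\sum_j\mathbb E(\tilde\ell-\tilde\ell_j)^2\le p\bar\ell\le3p .$$

If $\Delta=\bar\ell-1-p$ is positive, Chebyshev's inequality yields $\Delta\le\mathbb P(\tilde\ell\le1)\le3p/\Delta^2$. So $\bar\ell\le1+3p^{1/3}$ in all cases.

*Rounding.* Apply Theorem 2 with a rational $\epsilon\in[p^{1/3}/2,\,p^{1/3}]$. The load factors can be evaluated by bisection over the scenario list. Q.E.D.

### Proof of Theorem 4

*Construction.* Take a unique game, and let $D=\lceil q/\zeta\rceil$. The cases are the triples $(w,\boldsymbol z,d)\in W\times[q]^M\times[D]$. A scenario is drawn as follows.

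1. Let $v\in V$ be the endpoint of a uniform edge.
2. Draw independent uniform edges $e_a=(v,w_a)$ at $v$, and independent uniform $d_a\in[D]$, for $a\in[q]$.
3. Independently for each $r\in[M]$, let $(z^1_r,\dots,z^q_r)$ be a uniform permutation of $[q]$.

Slot $a$ is occupied by the case $(w_a,\boldsymbol z^a\circ\pi_{e_a},d_a)$. The duration of a case is the number of slots it occupies, and is positive with probability at most $q/D\le\zeta$. For fixed $q,M,D$, the construction has polynomial size.

*Value at least $1-\eta$.* Let $A$ be an optimal labeling, and send $(w,\boldsymbol z,d)$ to room $z_{A(w)}$. With probability at least $1-q\eta$, all sampled edges are satisfied. Slot $a$ then goes to room $z^a_{A(v)}$, so every load is one. Hence $\mathbb E|\tilde S_i-1|\le q^2\eta$.

*Value at most $\eta$.* Fix an allocation. Let $f_{w,i}(\boldsymbol z)$ be the fraction of $d$ for which $(w,\boldsymbol z,d)$ goes to room $i$. Put

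$$g_{v,i}(\boldsymbol z)=\mathbb E_{e=(v,w)}\,f_{w,i}(\boldsymbol z\circ\pi_e),\qquad\mu_{v,i}=\mathbb E_{\boldsymbol z}\,g_{v,i}(\boldsymbol z).$$

Then $\sum_i\mu_{v,i}=1$. For a function $g$ on $[q]^M$ with the uniform law, write $g^r=\mathbb E[g\mid z_r]-\mathbb Eg$. Call $(v,i)$ *influential* if $\|g^r_{v,i}\|_2^2\ge\tau$ for some $r$, where $\tau=q^{-3}$.

*Step 1: influential pairs are rare.* Fix $i$, and label each influential $v$ by such an $r$. By Jensen's inequality, at least a fraction $\tau/2$ of the edges at $v$ satisfy $\|f_{w,i}^{\pi_e^{-1}(r)}\|_2^2\ge\tau/2$. By orthogonality, each $w$ has at most $2/\tau$ labels that reach this threshold. Label $w$ by one of them at random, if any exists. The expected satisfied fraction is at least $(\tau^2/4)\,\mathbb P_v((v,i)\text{ is influential})$. This probability is therefore at most $4\eta q^6$.

*Step 2: the other pairs have little linear weight.* Fix a pair that is not influential, and drop its indices. Put $\psi=\sum_rg^r$ and $\Theta=\mathbb E\psi^2$. The summands are independent and centered, and $\|g^r\|_\infty^2\le q\tau$. Hence $\mathbb E\psi^4\le3\Theta^2+q\tau\Theta$. Since $0\le g\le1$, Hölder's inequality gives

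$$\Theta=\mathbb E[g\psi]\le\mu^{3/4}\big(3\Theta^2+q\tau\Theta\big)^{1/4}.$$

If $\Theta\ge q\tau$, this implies $\Theta\le2\mu^{3/2}$. In either case, $\Theta\le2\mu^{3/2}+q^{-2}$.

*Step 3: their loads are nearly binomial.* Condition on $v$ and reveal the slots in order. Let $\tilde m_a$ be the conditional probability that slot $a$ goes to room $i$. It is the average of $g$ over a product of independent uniform subsets of $[q]$, each of size $b=q-a+1$.

In one coordinate, this averaging preserves means. It multiplies the squared norm of a centered function by $(q-b)/(b(q-1))\le1/b$. In the orthogonal decomposition of $g$ by sets of coordinates, a component on $n$ coordinates thus has its squared norm multiplied by at most $b^{-n}$. Distinct components remain orthogonal. Since $\mathbb Eg^2\le\mu$,

$$\mathbb E(\tilde m_a-\mu)^2\le\frac\Theta b+\frac\mu{b^2}.$$

We now use the sequential coupling of Serfling (1975). Take independent uniform variables $\tilde u_a$ on $[0,1]$. Realize the event that slot $a$ goes to room $i$ as $\{\tilde u_a\le\tilde m_a\}$, and compare it with $\{\tilde u_a\le\mu\}$. This couples $\tilde S_i$ to a Binomial$(q,\mu)$ variable, with expected distance at most

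$$\sum_{b=1}^q\Big(\sqrt{\Theta/b}+\frac{\sqrt\mu}{b}\Big)\le2\sqrt{q\Theta}+(1+\ln q)\sqrt\mu\le3\sqrt q\,\mu^{3/4}+\frac2{\sqrt q}+(1+\ln q)\sqrt\mu .$$

*Step 4: averaging.* The last bound is concave in $\mu$, and the mean of $\mu_{v,i}$ over $(v,i)$ is $1/q$. Its average is thus $O(q^{-1/4})$. For influential pairs the distance is at most $q$, so they contribute at most $4\eta q^7$.

For convex $\phi$, the function $\mu\mapsto\mathbb E\phi(\mathrm{Binomial}(q,\mu))$ is convex, since its second derivative is a nonnegative combination of second differences of $\phi$. Also, Bernoulli$(1/q)$ and Poisson$(1/q)$ can be coupled at expected distance $2(e^{-1/q}-1+1/q)\le q^{-2}$. Hence Binomial$(q,1/q)$ and $\tilde N$ can be coupled at expected distance at most $1/q$. For every convex $1$-Lipschitz $\phi$, we conclude that

$$\frac1q\sum_i\mathbb E\phi(\tilde S_i)\ge\mathbb E\phi(\tilde N)-O(q^{-1/4})-4\eta q^7 .$$

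Choose $q$ large, and then $\eta$ small. Q.E.D.

### Proof of Corollary 1

By continuity, we may take $a>0$ rational. Choose rationals $k$ and $s>1$ with

$$\mathbb E(\tilde Z-a)^+<k<\mathbb E(\tilde N/s-a)^+,$$

and let $T=a+k$. Then $\rho_{u_2}(T-\tilde z)\le k$ means $\mathbb E(\tilde z-a)^+\le k$.

Use Theorem 4 with $\delta$ small. In its first case, $\mathbb E(\tilde Z\tilde S_i-a)^+\le\mathbb E(\tilde Z-a)^++\delta\,\mathbb E\tilde Z\le k$ in every room. In its second case, every allocation has a room with $\mathbb E(\tilde S_i/s-a)^+>k$, and hence with load factor greater than $s$. Finally, $\zeta\le kp/q$ ensures that $\ell_i(\boldsymbol e_j)\le p$. Q.E.D.

### Proof of Theorem 5

*Part 1.* Let $A\ge2$ be the least integer with $(A+1)!\ge\Gamma$. Then $A=(1+o(1))\ln\Gamma/\ln\ln\Gamma$. Let $\tilde S$ be the total duration of room $i$ in a feasible allocation, and put $a=T_i-k$. We claim that

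$$\mathbb E(\tilde N\tilde S/A-a)^+\le k .$$

If $a\le0$, this follows from $\mathbb E\tilde S\le T_i$. If $a>0$, use $\tilde S\le a+(\tilde S-a)^+$ together with $\mathbb E(\tilde N-A)^+\le\mathbb E\binom{\tilde N}{A+1}=1/(A+1)!$. We obtain

$$\mathbb E(\tilde N\tilde S/A-a)^+\le\frac aA\,\mathbb E(\tilde N-A)^++\frac kA\le\frac{2k}A\le k .$$

Thus (3) holds for the durations $\tilde t_{ij}/A$. Each pair used by the feasible allocation has $\ell_i(\boldsymbol e_j)\le1$ before scaling, so Theorem 3 applies with $p=1/A$. Scaling back gives load factors at most $A(1+O(A^{-1/3}))$.

*Part 2.* We may take $\Gamma$ to be an integer. Let $s$ be the largest integer with $2e\,s\,(s+1)!<\Gamma-1$. Then $s\sim\ln\Gamma/\ln\ln\Gamma$. Take $k=1$ and $T_i=\Gamma$. Use Theorem 4 with $\delta=1/(\Gamma-1)$, and multiply its durations by $\Gamma-1$. Below, $\tilde S_i$ denotes the load before this multiplication.

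In the first case, the left side of each risk constraint in (4) is $(\Gamma-1)\,\mathbb E(\tilde S_i-1)^+\le1$. The instance is therefore feasible. In the second case, every allocation has a room with

$$\mathbb E(\tilde S_i-s)^+\ge\frac1{e\,(s+1)!}-\delta\ge\frac1{2e\,(s+1)!}.$$

After that room's durations are divided by $s$, the left side of its constraint is $\frac{\Gamma-1}s\,\mathbb E(\tilde S_i-s)^+>1$. Its load factor exceeds $s$. Q.E.D.

## References

Aumann RJ, Serrano R (2008) An economic index of riskiness. *Journal of Political Economy* 116(5):810–836.

Bansal N (2019) On a generalization of iterated and randomized rounding. *Proc. STOC*. arXiv:1811.01597.

Bansal N, Laddha A, Vempala S (2022) A unified approach to discrepancy minimization. *Proc. APPROX/RANDOM*.

Beck J, Fiala T (1981) "Integer-making" theorems. *Discrete Applied Mathematics* 3(1):1–8.

Boucheron S, Lugosi G, Massart P (2013) *Concentration Inequalities* (Oxford University Press).

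Brown DB, Sim M (2009) Satisficing measures for analysis of risky positions. *Management Science* 55(1):71–84.

Chow VTF, Cui Z, Long DZ (2022) Target-oriented distributionally robust optimization and its applications to surgery allocation. *INFORMS Journal on Computing* 34(4).

Ercan E (2026) Vector balancing in convex order. arXiv:2609.38228.

Guo S, Fang EX, Lu J (2026) Vector balancing via directional total variation. arXiv:2609.11189.

Gupta A, Kumar A, Nagarajan V, Shen X (2021) Stochastic load balancing on unrelated machines. *Mathematics of Operations Research* 46(1):115–133.

Harris DG, Srinivasan A (2019) The Moser–Tardos framework with partial resampling. *Journal of the ACM* 66(5). arXiv:1406.5943.

Ibrahimpur S, Swamy C (2020) Approximation algorithms for stochastic minimum-norm combinatorial optimization. *Proc. FOCS*. arXiv:2010.05127.

Khot S (2002) On the power of unique 2-prover 1-round games. *Proc. STOC*, 767–775.

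Khot S, Kindler G, Mossel E, O'Donnell R (2007) Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? *SIAM Journal on Computing* 37(1):319–357.

Lenstra JK, Shmoys DB, Tardos É (1990) Approximation algorithms for scheduling unrelated parallel machines. *Mathematical Programming* 46:259–271.

Lovász L, Spencer J, Vesztergombi K (1986) Discrepancy of set-systems and matrices. *European Journal of Combinatorics* 7(2):151–160.

Makarychev K, Sviridenko M (2018) Solving optimization problems with diseconomies of scale via decoupling. *Journal of the ACM* 65(6). arXiv:1404.3248.

OpenAI (2026) The Unique Games Theorem. Preprint, github.com/openai/math.

Paccagnan D, Gairing M (2024) In congestion games, taxes achieve optimal approximation. *Operations Research* 72(3).

Pesenti L, Vladu A (2023) Discrepancy minimization via regularization. *Proc. SODA*.

Serfling RJ (1975) A general Poisson approximation theorem. *Annals of Probability* 3(4):726–731.

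Shmoys DB, Tardos É (1993) An approximation algorithm for the generalized assignment problem. *Mathematical Programming* 62:461–474.

Zhang Y, Jiang R, Shen S (2018) Ambiguous chance-constrained binary programs under mean-covariance information. *SIAM Journal on Optimization* 28(4):2922–2944.
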